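# Finite length and $O(1/n)$ residuals of Krasnosel'skii–Mann iterations in non-Euclidean spaces, with an application to split hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the Krasnosel'skii–Mann iteration for an arbitrary nonexpansive mapping with a fixed point in a finite-dimensional normed space. For self-mappings of $\ell_p^d$, $1\le p\le\infty$, $d\ge2$, and a constant step size, we prove that all orbits have finite length if and only if $p\ne2$. In that case the classical residual bound $O(1/\sqrt n)$ improves to $O(1/n)$, with a constant independent of the mapping. Among norms that are uniformly convex of power type, we characterize those with these properties by the absence of Euclidean planes (of 1-complemented ones, for mappings of the whole space). For polyhedral norms we obtain an explicit residual bound for all step sizes. In $\ell_\infty^d$, $d\ge 3$, it shows that the worst residual for a constant step size has order $\min\{n^{-1/2},d/n\}$. As an application, the hypothesis $\|x_{n+1}-x_n\|=o(\alpha_n)$, which is imposed in the study of split hierarchical variational inequalities, is proved for bounded iterates and power-law parameters when the data are Lipschitz and the iteration operators are nonexpansive in a polyhedral norm.

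**MSC:** 47H09; 47J25; 49J40; 46B20

**Keywords:** Krasnosel'skii–Mann iteration; nonexpansive mappings; finite length; asymptotic regularity; split hierarchical variational inequality problems

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] was extended to variational inequalities by Censor *et al.* [2], and to variational inequalities over fixed point sets by Ansari *et al.* [3]. Let $H_1,H_2$ be real Hilbert spaces, let $f,T$ act on $H_1$ and $h,S$ on $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The *split hierarchical variational inequality problem* asks for $x^*\in\operatorname{Fix}(T)$ with $Ax^*\in\operatorname{Fix}(S)$ and

$$\langle f(x^*),x-x^*\rangle\ge0\ \ (x\in\operatorname{Fix}(T)),\qquad \langle h(Ax^*),y-Ax^*\rangle\ge0\ \ (y\in\operatorname{Fix}(S)).\tag{1}$$

We write $\Omega$ for its solution set.

Ansari, Rehan and Wen [4] proposed an averaged iteration for finding a point of $\Omega$ that is fixed by a further mapping. Their theorem assumes that $\|x_{n+1}-x_n\|=o(\alpha_n)$ for a summable sequence $\{\alpha_n\}$. It therefore presupposes that the orbit has *finite length*, that is, $\sum\|x_{n+1}-x_n\|<\infty$. Their theorem is set in Hilbert spaces, but their examples measure nonexpansiveness in the $\ell_1$ norm. These two features suggest a question: can the norm alone force an averaged iteration to have finite length?

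The basic averaged iteration, due to Mann [5] and Krasnosel'skii [6], is

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad\lambda_n\in(0,1),\tag{2}$$

where $T$ is a nonexpansive self-mapping of a convex set. Put

$$r_n=\|x_n-Tx_n\|,\qquad t_n=\sum_{k<n}\lambda_k,\qquad\sigma_n=\sum_{k<n}\lambda_k(1-\lambda_k).$$

Ishikawa [7] proved that $r_n\to0$ along bounded orbits in every normed space if $t_n\to\infty$ and $\sup\lambda_n<1$. Baillon and Bruck [8] obtained the rate $O(1/\sqrt n)$ for constant steps, and Cominetti *et al.* [9] obtained $O(1/\sqrt{\sigma_n})$ in general. Bravo and Cominetti [10] showed that this dimension-free bound is sharp in the supremum norm.

The rate $O(1/n)$ is known for anchored iterations [11] and for special operators, such as products of orthogonal projections [12, 13]. Finite length is known for proximal-gradient iterations in Euclidean space [14].

For general nonexpansive mappings in finite dimensions, the influence of the norm has been studied qualitatively. Bounded Picard orbits approach periodic orbits when the norm is polyhedral [15]. Building on the linear theory of Lyubich [16], Lemmens and van Gaans [17] proved the same for self-mappings of strictly convex spaces without a 1-complemented Euclidean plane. To our knowledge, neither finite length nor the rate $1/n$ was known for (2) with a general nonexpansive $T$, even in $\ell_1^d$ or $\ell_\infty^d$.

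In this paper we prove both properties for polyhedral norms (Theorem 3.1). For constant steps, we also determine exactly when they hold for finite-dimensional norms that are uniformly convex of power type (Theorem 3.2). For self-mappings of $\ell_p^d$, the only exception is $p=2$ (Corollary 3.1). We then return to problem (1) in the mixed setting of the examples of [4] (Theorem 3.3). Two final examples give lower bounds for the dependence on the dimension.

## 2 Preliminaries

Throughout, $X$ is a real normed space of finite dimension $d\ge1$, and $X_{\mathbb C}$ is its complexification. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain.

**Definition 2.1**

- (a) $X$ is *polyhedral with $N$ facets* if $\|x\|=\max_{1\le i\le N}\varphi_i(x)$ for linear functionals $\varphi_i$.
- (b) $X$ is *uniformly convex of power type* if there are $q\ge2$ and $c_0>0$ such that, for $x,y\in X$ and $t\in[0,1]$,
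$$\|tx+(1-t)y\|^q\le t\|x\|^q+(1-t)\|y\|^q-c_0t(1-t)\|x-y\|^q.\tag{3}$$
- (c) A *Euclidean plane* in $X$ is a subspace linearly isometric to $\ell_2^2$. It is *1-complemented* if it is the range of a linear projection of norm one.

One can take $N=2d$ for $\ell_\infty^d$ and $N=2^d$ for $\ell_1^d$. For $1<p<\infty$, the space $\ell_p^d$ satisfies (3) with $q=\max\{p,2\}$; see [18].

**Definition 2.2** An operator $T$ on a Euclidean space with norm $|\cdot|$ is

- (a) *quasi-nonexpansive* if $|Tx-z|\le|x-z|$ for all $x$ and all $z\in\operatorname{Fix}(T)$;
- (b) a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$, or equivalently $|Tx-z|^2\le|x-z|^2-|x-Tx|^2$, for the same $x,z$;
- (c) *inverse strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\mu|Tx-Ty|^2$ for some $\mu>0$ and all $x,y$.

Both of the properties that we seek fail in the Euclidean plane.

**Example 2.1** Let $X=\mathbb C$ and $\lambda_k\equiv\lambda$. If $|\omega|=1$, then

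$$|1-\lambda+\lambda\omega|^2=1-\lambda(1-\lambda)|1-\omega|^2.\tag{4}$$

Given $n$, take $Tz=\omega z$ with $|1-\omega|=n^{-1/2}$, and $x_0=1$. Then $|x_n|^2\ge3/4$, so $r_n\ge1/(2\sqrt n)$.

**Example 2.2** For every constant step $\lambda$, some nonexpansive $T:\mathbb C\to\mathbb C$ with $T0=0$ has an orbit (2) of infinite length.

Indeed, averaging $T$ with the identity has the same effect as decreasing $\lambda$, so we may assume $\lambda\le1/4$. Then $|x_{k+1}|\ge|x_k|/2$. For the mapping $z\mapsto\omega z$ with $|\omega|<1$, the orbit starting at $z$ has length $|z|L(\omega)$, where

$$L(\omega)=\frac{\lambda|1-\omega|}{1-|1-\lambda+\lambda\omega|}.$$

By (4), $L$ is unbounded on the open unit disc.

Start with $x_0=1$ and $T0=0$. Suppose that $T$ has been defined on $\{0,x_0,\dots,x_{n-1}\}$ with Lipschitz constant less than one. Choose $0<\delta<|x_n|$ with $|Tx_k|+\delta<|x_k|-\delta$ for all $k<n$, and then $\omega$ with $L(\omega)>2/\delta$. Put $Tz=\omega z$ for $|z|\le\delta$. The Lipschitz constant is still less than one, and Kirszbraun's theorem extends $T$ to a contraction of $\mathbb C$.

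The orbit of this contraction enters the disc $|z|\le\delta$ at a point of modulus at least $\delta/2$. Hence finitely many further steps add more than $1$ to its length. Retain only the values of $T$ at $0$ and along this finite orbit, and repeat. A final application of Kirszbraun's theorem gives the required mapping.

We use the following two published results.

**Lemma 2.1** ([9]) *If $T$ is a nonexpansive self-mapping of a bounded convex set $C$ in a normed space, then (2) satisfies $r_n\le\operatorname{diam}(C)/\sqrt{\pi\sigma_n}$.*

**Lemma 2.2** ([17]) *If $X$ is strictly convex and has no 1-complemented Euclidean plane, then every bounded orbit $\{F^nx\}$ of a nonexpansive $F:X\to X$ converges to a periodic orbit.*

The next lemma is the power-type form of an inequality of Bruck [19].

**Lemma 2.3** *Assume (3), and let $F$ be nonexpansive on a convex set containing $x$ and $y$. If $z=tx+(1-t)y$ with $0<t<1$, then*

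$$c_0\|Fz-tFx-(1-t)Fy\|^q\le\|x-y\|^q-\|Fx-Fy\|^q.$$

*Proof* The vectors $\xi=(Fx-Fz)/(1-t)$ and $\eta=(Fz-Fy)/t$ have norm at most $\|x-y\|$. They satisfy $(1-t)\xi+t\eta=Fx-Fy$ and $t(1-t)(\xi-\eta)=tFx+(1-t)Fy-Fz$. Apply (3). □

Sequences that satisfy (5) below with $\varepsilon=0$ are called *self-contracted*. Their length was bounded in [20, 21] for Euclidean norms and in [22] for all finite-dimensional norms. The relaxed condition was introduced for Euclidean curves in [23]. We need it for arbitrary norms. The last step of our proof is a discrete form of the mean width argument of [20].

**Lemma 2.4** *Let $\varepsilon=2^{-d-3}$ and $\beta_d=(2/\varepsilon)(3/\varepsilon)^d$. If distinct points $u_1,\dots,u_s\in X$ satisfy*

$$\|u_j-u_l\|\le\|u_i-u_l\|+\varepsilon\|u_i-u_j\|\qquad(i<j<l),\tag{5}$$

*then $\sum_{i<s}\|u_{i+1}-u_i\|\le\beta_d\operatorname{diam}\{u_1,\dots,u_s\}$.*

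*Proof* Fix $i<s$. For $j>i$, let $e_j=(u_j-u_i)/\|u_j-u_i\|$, and let $\psi_j$ be a functional of norm one with $\psi_j(e_j)=1$. For $i<j<l$, (5) gives

$$\psi_l(u_j-u_i)\ge\|u_l-u_i\|-\|u_l-u_j\|\ge-\varepsilon\|u_j-u_i\|.$$

Thus $\psi_l(e_j)\ge-\varepsilon$.

By Carathéodory's theorem, any $e\in\operatorname{conv}\{e_j:j>i\}$ is a convex combination $\sum_m\mu_me_{j_m}$ of at most $d+1$ of these vectors, with $j_0<j_1<\cdots$. Put $\Sigma_m=\sum_{k\ge m}\mu_k$. Applying $\psi_{j_m}$ gives $\|e\|\ge-\varepsilon+\mu_m-\Sigma_{m+1}$, that is,

$$\Sigma_m\le2\Sigma_{m+1}+\|e\|+\varepsilon.$$

Hence $1=\Sigma_0\le2^{d+1}(\|e\|+\varepsilon)$, and $\|e\|\ge3\varepsilon$. By separation, some functional of norm one is at least $3\varepsilon$ on every $e_j$.

Fix an $\varepsilon$-net of the dual unit ball with at most $(3/\varepsilon)^d$ elements. It contains a functional $\xi_i$ with $\xi_i(e_j)\ge2\varepsilon$ for all $j>i$. The triangle inequality and (5) give $(1-\varepsilon)\|u_{i+1}-u_i\|\le2\|u_j-u_i\|$. Therefore

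$$\xi_i(u_j-u_i)\ge\tfrac\varepsilon2\|u_{i+1}-u_i\|\qquad(j>i).$$

Sum this over the indices $i$ for which $\xi_i$ is a given element of the net, taking for $j$ the next such index, or $s$ if there is none. The left side telescopes to at most the diameter. Summing over the net completes the proof. □

The last lemma expresses the absence of Euclidean planes by an inequality. We distinguish two cases.

- **(A)** $X$ has no Euclidean plane.
- **(B)** $X$ is strictly convex and has no 1-complemented Euclidean plane.

For $b=(b_0,\dots,b_P)\in X^{P+1}$ and $a\in\mathbb R^P$, write $a\cdot b=\sum_{i=0}^{P-1}a_ib_i$ and $a\cdot b^+=\sum_{i=0}^{P-1}a_ib_{i+1}$. For a finite set $\mathcal A\subset\mathbb R^P$, define in case (A)

$$\delta_{\mathcal A}(b)=\sum_{a\in\mathcal A}\big|\,\|a\cdot b^+\|-\|a\cdot b\|\,\big|.$$

In case (B), add to this the term $\inf_F\sum_{a\in\mathcal A}\|F(a\cdot b)-a\cdot b^+\|$, where $F$ ranges over the nonexpansive self-mappings of $X$. In both cases $\delta_{\mathcal A}$ is continuous, positively homogeneous, and nondecreasing in $\mathcal A$.

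**Lemma 2.5** *In either case there are an integer $P>d$, a finite set $\mathcal A\subset\mathbb R^P$ and a constant $c$ such that, for all $b\in X^{P+1}$,*

$$\|b_P-b_0\|\le\frac1{10(P+1)}\sum_{i=0}^P\|b_i\|+c\,\delta_{\mathcal A}(b).$$

*Proof* For $0\ne z\in X_{\mathbb C}$, let $G_z$ consist of the unimodular $\omega$ such that

$$\|\operatorname{Re}(\omega\zeta z)\|=\|\operatorname{Re}(\zeta z)\|\quad\text{for all }\zeta\in\mathbb C.$$

In case (B), require also that some nonexpansive $F:X\to X$ satisfies $F(\operatorname{Re}(\zeta z))=\operatorname{Re}(\omega\zeta z)$ for all $\zeta$. The relation $\omega\in G_z$ is closed in $(\omega,z)$; in case (B) this uses the Arzelà–Ascoli theorem and $F(0)=0$. Since $G_z$ contains $1$ and is closed under products, it is a closed subgroup of the circle.

Suppose that the orders of these groups have no finite bound. Normalizing $z$ and passing to a limit, we find $z\ne0$ for which $G_z$ is the whole circle. Then $\|\operatorname{Re}(\zeta z)\|=|\zeta|\,\|\operatorname{Re}z\|$, so the vectors $\operatorname{Re}(\zeta z)$ form a Euclidean plane. This contradicts (A). In case (B), an irrational rotation of this plane extends to a nonexpansive self-mapping of $X$, which contradicts Lemma 2.2. Hence there is $P>d$ such that $\omega^P=1$ for all $z$ and all $\omega\in G_z$.

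Now let $\delta_{\mathcal A}(b)=0$ for every finite $\mathcal A$. Then $M(a\cdot b)=a\cdot b^+$ defines a linear isometry on $V=\operatorname{span}\{b_0,\dots,b_{P-1}\}$, and $Mb_i=b_{i+1}$. Since $P>d$, some $b_k$ with $k<P$ lies in the span of its predecessors. That span is invariant under $M$ and so equals $V$.

In case (B), $M$ extends to a nonexpansive self-mapping of $X$. To see this, exhaust a dense subset of $\mathbb R^P$ by finite sets containing $0$ and apply the Arzelà–Ascoli theorem.

As an isometry of $V$, $M$ is diagonalizable over $\mathbb C$ with unimodular eigenvalues. If $Mz=\omega z$ with $z\neq0$, then $\omega\in G_z$. Thus $M^P=I$ and $b_P=b_0$.

Consequently the open sets $\{\delta_{\mathcal A}>0\}$ cover the compact set

$$\Big\{b:\ \sum_i\|b_i\|=1,\ \|b_P-b_0\|\ge\tfrac1{10(P+1)}\Big\}.$$

By monotonicity in $\mathcal A$, a single $\delta_{\mathcal A}$ has a positive lower bound on this set. Homogeneity gives the result. □

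## 3 Algorithms and convergence results

Let $C\subset X$ be nonempty and convex, and let $T:C\to C$ be nonexpansive.

**Algorithm 3.1** INITIALIZATION: Fix $\{\lambda_n\}\subset(0,1)$ and $x_0\in C$.

ITERATIVE STEP: Put $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n$.

LAST STEP: Increase $n$ by one and repeat.

Write $D_n=\operatorname{diam}\{x_0,\dots,x_n\}$. We have $\|x_{n+1}-x_n\|=\lambda_nr_n$. The identity

$$Tx_{n+1}-x_{n+1}=(Tx_{n+1}-Tx_n)+(1-\lambda_n)(Tx_n-x_n)$$

shows that $r_n$ is nonincreasing. Moreover,

$$\|x_{n+1}-y\|\le\|x_n-y\|+\lambda_n\|y-Ty\|\qquad(y\in C).\tag{6}$$

In particular, $D_n\le2\operatorname{dist}(x_0,\operatorname{Fix}(T))$ when $T$ has a fixed point. Our goal is the estimate

$$\sum_{k<n}\|x_{k+1}-x_k\|\le\Lambda D_n\qquad\text{for all }n.\tag{7}$$

We first show, for an arbitrary norm, that it suffices to prove this on stretches where the residual falls by at most one half.

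**Lemma 3.1** *Let $\Theta\ge1$, and suppose that*

$$\sum_{\nu=i}^j\|x_{\nu+1}-x_\nu\|\le\Theta\operatorname{diam}\{x_i,\dots,x_{j+1}\}\quad\text{whenever }i\le j\text{ and }r_j\ge r_i/2>0.\tag{8}$$

*Then (7) holds with $\Lambda$ depending only on $d$ and $\Theta$.*

*Proof* Assume $r_0>0$ and fix $n\ge1$. For $k\ge0$, put

$$I_k=\{\nu<n:2^{-k-1}r_0<r_\nu\le2^{-k}r_0\},\qquad L_k=\sum_{\nu\in I_k}\lambda_\nu r_\nu,\qquad B_k=\{x_\nu,x_{\nu+1}:\nu\in I_k\}.$$

The nonempty $I_k$ are consecutive intervals. The length in (7) is $\sum L_k$, and (8) gives $L_k\le\Theta\operatorname{diam}B_k$.

Call $k$ *good* if $L_k>0$ and $2^{g/2}L_g\le2^{k/2}L_k$ for all $g\le k$. If $L_k>0$, then an index $g\le k$ maximizing $2^{g/2}L_g$ is good, and $L_k\le2^{(g-k)/2}L_g$. Hence $\sum L_k\le4\sum_{k\text{ good}}L_k$.

Take $\varepsilon$ from Lemma 2.4, and let $m$ be the least integer with $7\cdot2^{-m/2}\le\varepsilon/(4\Theta)$. The good indices $k_1<\dots<k_s$ in some residue class modulo $m$ satisfy

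$$\sum_kL_k\le4m\sum_iL_{k_i}.$$

Choose $u_1\in B_{k_1}$, and then successively $u_l\in B_{k_l}$ such that

$$\|u_l-u_{l-1}\|\ge\tfrac12\operatorname{diam}B_{k_l}\ge L_{k_l}/(2\Theta).\tag{9}$$

Let $i\le j<l$. We have $\|u_l-Tu_l\|\le2^{-k_l}r_0$ and $\sum_{\nu\in I_g}\lambda_\nu\le2^{g+1}L_g/r_0$. Applying (6) with $y=u_l$ along the orbit from $u_i$ to $u_j$ gives

$$\|u_j-u_l\|-\|u_i-u_l\|\le2\sum_{g\le k_j}2^{g-k_l}L_g.$$

Since $k_j$ and $k_l$ are good, $L_g\le2^{(k_l-g)/2}\min\{L_{k_j},L_{k_l}\}$ for $g\le k_j$. Also $k_j\le k_l-m$. Therefore

$$\|u_j-u_l\|-\|u_i-u_l\|\le\frac{\varepsilon}{4\Theta}\min\{L_{k_j},L_{k_l}\}.\tag{10}$$

Taking $j=l-1$ and using (9), we get $\|u_i-u_l\|\ge L_{k_l}/(4\Theta)>0$ for all $i<l$. Applied to a pair $i<j$, this bounds the right side of (10) by $\varepsilon\|u_i-u_j\|$. Thus (5) holds. Lemma 2.4, (9) and $L_{k_1}\le\Theta D_n$ give (7) with $\Lambda=4m\Theta(1+2\beta_d)$. □

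The polyhedral case rests on the next lemma. Its proof constructs one Lyapunov function for each number $c$ below the final residual. The function with parameter $c$ can stall only when a facet functional of the current residual vector is close to $c$. Since there are finitely many facets, this cannot happen for most $c$.

**Lemma 3.2** *Let $\rho=\max_{1\le i\le N}\varphi_i$, where the $\varphi_i$ are linear functionals on a real vector space. Let $x_k,y_k$ $(0\le k\le n)$ satisfy $x_{k+1}=(1-\lambda_k)x_k+\lambda_ky_k$ with $\lambda_k\in(0,1)$ for $k<n$, and*

$$\rho(y_m-y_k)\le\rho(x_m-x_k)\qquad(0\le k\le m\le n).\tag{11}$$

*Then*

$$\sigma_n\,\rho(y_n-x_n)\le2N\max_{0\le m\le n}\rho(x_m-x_0).$$

*Proof* Put $w_k=y_k-x_k$. Since $w_{k+1}=y_{k+1}-y_k+(1-\lambda_k)w_k$, (11) gives $\rho(w_{k+1})\le\rho(w_k)$. We may assume $r:=\rho(w_n)>0$.

Choose an auxiliary $\lambda_n\in(0,1)$ and put $x_{n+1}=x_n+\lambda_nw_n$. For $0<c<r$ and $0\le k\le n$, define

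$$\Phi_k(c)=\max_{k\le m\le n+1}\{\rho(x_m-x_k)-c(t_m-t_k)\}.$$

The choice $m=k+1$ shows that $\Phi_k(c)>0$.

Fix $c$ and $k<n$. Choose $m$ and $\varphi\in\{\varphi_1,\dots,\varphi_N\}$ with

$$\Phi_{k+1}(c)=\varphi(x_m-x_{k+1})-c(t_m-t_{k+1}).$$

Positivity forces $m\ge k+2$. Comparison with the admissible index $m-1$ then gives $\varphi(w_{m-1})\ge c$.

We bound $\Phi_k(c)$ from below in two ways. First,

$$\Phi_k(c)\ge\varphi(x_m-x_k)-c(t_m-t_k)=\Phi_{k+1}(c)+\lambda_k(\varphi(w_k)-c).$$

Second, (11) and the identity $y_j=x_{j+1}+(1-\lambda_j)w_j$ give

$$\begin{aligned}\Phi_k(c)&\ge\varphi(y_{m-1}-y_k)-c(t_{m-1}-t_k)\\&=\Phi_{k+1}(c)+(1-\lambda_{m-1})(\varphi(w_{m-1})-c)+(1-\lambda_k)(c-\varphi(w_k))\\&\ge\Phi_{k+1}(c)+(1-\lambda_k)(c-\varphi(w_k)).\end{aligned}$$

Hence

$$\Phi_k(c)-\Phi_{k+1}(c)\ge\min_{1\le i\le N}\max\{\lambda_k(\varphi_i(w_k)-c),\ (1-\lambda_k)(c-\varphi_i(w_k))\}\ge0.$$

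For $\tau>0$, the set of $c$ where this minimum is at most $\tau$ is covered by $N$ intervals of length $\tau/(\lambda_k(1-\lambda_k))$. Therefore

$$\int_0^r(\Phi_k-\Phi_{k+1})\,dc\ge\int_0^\infty\Big(r-\frac{N\tau}{\lambda_k(1-\lambda_k)}\Big)_+d\tau=\frac{\lambda_k(1-\lambda_k)r^2}{2N}.$$

Summing over $k<n$, we obtain

$$\frac{\sigma_nr^2}{2N}\le\int_0^r\Phi_0(c)\,dc\le r\max_{0\le m\le n+1}\rho(x_m-x_0).$$

Let $\lambda_n\to0$. □

**Theorem 3.1** *Let $X$ be polyhedral with $N$ facets, and let $\{x_n\}$ be generated by Algorithm 3.1.*

- (a) *For all step sizes and all $n\ge1$,*
$$\|x_n-Tx_n\|\le\frac{2ND_n}{\sum_{k<n}\lambda_k(1-\lambda_k)}.$$
- (b) *If $\lambda_n\le b<1$ for all $n$, then (7) holds with $\Lambda$ depending only on $d$, $N$ and $b$. In particular, if $\operatorname{Fix}(T)\ne\emptyset$, the orbit has length at most $2\Lambda\operatorname{dist}(x_0,\operatorname{Fix}(T))$.*

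*Proof* Part (a) is Lemma 3.2 with $\rho=\|\cdot\|$ and $y_k=Tx_k$. For (b), let $i\le j$ and $r_j\ge r_i/2$. Part (a), applied to the orbit starting at $x_i$, gives

$$\sum_{\nu=i}^{j-1}\lambda_\nu r_\nu\le2r_j\sum_{\nu=i}^{j-1}\lambda_\nu\le\frac{4N}{1-b}\operatorname{diam}\{x_i,\dots,x_j\}.$$

Adding the last step yields (8) with $\Theta=1+4N/(1-b)$. Apply Lemma 3.1. □

We next turn to uniformly convex norms, where there are no facets to count.

**Theorem 3.2** *Let $X$ be finite-dimensional and uniformly convex of power type, and let $\lambda_n\equiv\lambda\in(0,1)$. The following statements about Algorithm 3.1 are equivalent.*

- (i) *$X$ contains no Euclidean plane.*
- (ii) *There is $\Lambda$ such that (7) holds for all $C$, $T$ and $x_0$.*
- (iii) *There is $\Lambda'$ such that $r_n\le\Lambda'\operatorname{dist}(x_0,\operatorname{Fix}(T))/n$ for all $n\ge1$ and all $C$, $T$, $x_0$ with $\operatorname{Fix}(T)\ne\emptyset$.*
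- (iv) *The orbit has finite length for all $C$, $T$, $x_0$ with $\operatorname{Fix}(T)\ne\emptyset$.*

*If only $C=X$ is admitted in (ii)–(iv), then each of them is equivalent to the absence of a 1-complemented Euclidean plane.*

*Proof* We treat both versions together. Statement (ii) implies (iv). It also implies (iii), because $n\lambda r_n\le\sum_{k<n}\lambda r_k$.

If $X$ contains a Euclidean plane, take it as $C$. Examples 2.1 and 2.2 then refute (iii) and (iv). If the plane is 1-complemented, compose the mappings in those examples with a norm-one projection to obtain counterexamples with $C=X$.

It remains to prove (ii) in case (A), and in case (B) with $C=X$. By Lemma 3.1, we need only verify (8). Put $U=(1-\lambda)I+\lambda T$ and $v_j=x_{j+1}-x_j$. After restarting and rescaling, the task is to prove

$$\|v_0\|=1\ \text{ and }\ \|v_{n-1}\|\ge\tfrac12\quad\Longrightarrow\quad D_n\ge n/\Theta.\tag{12}$$

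Here $\|v_j\|$ is nonincreasing. Take $P$ and $\mathcal A$ from Lemma 2.5. All constants below, including those implicit in $\lesssim$, depend only on $X$ and $\lambda$. Since $D_n\ge1$, we may assume that $n$ exceeds any given such constant.

For a bounded real sequence $\{g_j\}$, define the average

$$\mathbb E g_j=\frac1n\sum_{j\ge0}\Big(1-\frac1n\Big)^jg_j.$$

If $0\le g_j\le G$ and $s$ is an integer with $0\le s\le n/2$, the inequality $(1-1/n)^s\ge1-s/n$ gives

$$|\mathbb E(g_j-g_{j+s})|\le sG/n,\qquad\mathbb Eg_{j+s}\le2\,\mathbb Eg_j.\tag{13}$$

For a bounded sequence $y$ in $X$, put $[y]=\mathbb E\|y_j\|$. Let $\tau$ denote the shift of sequences, and let $\Delta_H=\tau^H-I$.

*Step 1: convex combinations of the orbit are approximate orbits.* This step is a quantitative form of the averaging argument in [19]. Fix an integer $s\ge1$ with $Ps\le n/2$, and put $F=U^s$. For a probability vector $\mu$ on $\{0,\dots,3P-1\}$, let

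$$x_j^\mu=\sum_i\mu_ix_{j+is},\qquad e_j^\mu=\|Fx_j^\mu-x_{j+s}^\mu\|.$$

For two such vectors $\nu,\nu'$, let

$$g_j=\|x_j^\nu-x_j^{\nu'}\|\le3Ps,\qquad l_j=g_j-\|Fx_j^\nu-Fx_j^{\nu'}\|\ge0.$$

By the triangle inequality and (13),

$$|g_j-g_{j+s}-l_j|\le e_j^\nu+e_j^{\nu'},\qquad\mathbb El_j\le\frac{3Ps^2}n+\mathbb Ee_j^\nu+\mathbb Ee_j^{\nu'}.\tag{14}$$

If $\mu$ is a convex combination of $\nu$ and $\nu'$, Lemma 2.3 gives

$$e_j^\mu\le e_j^\nu+e_j^{\nu'}+\big(q(3Ps)^{q-1}l_j/c_0\big)^{1/q}.$$

For a point mass, $e_j^\mu=0$. By (14), Jensen's inequality and induction on $m$, we get $\mathbb Ee_j^\mu\lesssim s(s/n)^{q^{-m}}$ whenever $\mu$ has at most $m$ nonzero entries. Put $\kappa=q^{-3P}\le1/2$. Using (14) once more, we obtain for all $\mu,\nu,\nu'$

$$\mathbb Ee_j^\mu\lesssim s(s/n)^\kappa,\qquad\mathbb E|g_j-g_{j+s}|\lesssim s(s/n)^\kappa.\tag{15}$$

*Step 2: third differences.* Put $H=Ps$, and define $b^j\in X^{P+1}$ by $b_i^j=(\Delta_H^2x)_{j+is}$. For $a\in\mathcal A$ we have

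$$a\cdot b^j=\sum_{i<3P}\tilde a_ix_{j+is},$$

where $\tilde a$ depends only on $a$ and has sum zero. Let $\nu$ be the uniform probability vector. Choose a constant $R$ such that $\nu_a=\nu+\tilde a/R$ is a probability vector for every $a\in\mathcal A$. Then

$$a\cdot b^j=R(x_j^{\nu_a}-x_j^\nu),\qquad a\cdot(b^j)^+=R(x_{j+s}^{\nu_a}-x_{j+s}^\nu).$$

In case (B), the mapping $F_j(u)=R\big(F(x_j^\nu+u/R)-x_{j+s}^\nu\big)$ is nonexpansive on $X$, and

$$\|F_j(a\cdot b^j)-a\cdot(b^j)^+\|=R\,e_j^{\nu_a}.$$

In both cases, (15) gives $\mathbb E\delta_{\mathcal A}(b^j)\lesssim H(H/n)^\kappa$. Since $b_P^j-b_0^j=(\Delta_H^3x)_j$, Lemma 2.5 and (13) yield

$$[\Delta_H^3x]\le\tfrac15[\Delta_H^2x]+c_1H(H/n)^\kappa\tag{16}$$

for every positive multiple $H\le n/2$ of $P$.

*Step 3: comparison of scales.* We use the doubling identities familiar from Marchaud's inequality:

$$4\Delta_H^2=\Delta_{2H}^2-(3I+\tau^H)\Delta_H^3,\qquad2\Delta_H=\Delta_{2H}-\Delta_H^2.$$

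The first identity, (13) and (16) give

$$3[\Delta_H^2x]\le[\Delta_{2H}^2x]+5c_1H(H/n)^\kappa.$$

Put $Q(H)=[\Delta_H^2x]\big/\big(H(H/n)^\kappa\big)$. Since $2^{1+\kappa}/3<0.95$, we have $Q(H)\le0.95\,Q(2H)+2c_1$ for $H\le n/2$. For $H>n/2$, the trivial bound $[\Delta_H^2x]\le2H$ gives $Q(H)\le3$. Hence $Q(H)\le\max\{3,40c_1\}$ for all positive multiples $H$ of $P$.

The second identity now gives

$$\frac{[\Delta_Hx]}H\le\frac{[\Delta_{2H}x]}{2H}+c_2(H/n)^\kappa.$$

Sum this over the scales $P,2P,4P,\dots$. Nonexpansiveness of $U$ gives $[\Delta_Hx]\le\|x_H-x_0\|$. Thus, for $H=2^kP\le n$,

$$\frac{[\Delta_Px]}P\le\frac{D_n}H+c_3(H/n)^\kappa.\tag{17}$$

*Step 4: the smallest scale.* Applying (3) to $v_{j+1}=(1-\lambda)v_j+\lambda(Tx_{j+1}-Tx_j)$ gives

$$\|v_{j+1}-v_j\|^q\lesssim\|v_j\|^q-\|v_{j+1}\|^q.$$

Summation and Jensen's inequality yield $[\Delta_1v]\lesssim n^{-1/q}$. Since $(\Delta_Px)_j=v_j+\dots+v_{j+P-1}$, it follows from (13) that $[v]\le[\Delta_Px]/P+c_4n^{-1/q}$. On the other hand,

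$$[v]\ge\tfrac12\big(1-(1-1/n)^n\big)>0.3.$$

Combining these with (17), we get

$$0.3\le D_n/H+c_3(H/n)^\kappa+c_4n^{-1/q}.$$

Choose $\eta\in(0,1)$ with $c_3\eta^\kappa\le0.1$. We may assume that $c_4n^{-1/q}\le0.1$ and $\eta n\ge P$. Taking $H=2^kP\in(\eta n/2,\eta n]$ gives $D_n\ge\eta n/20$. This proves (12). □

**Corollary 3.1** *Let $X=\ell_p^d$ with $1\le p\le\infty$, and let $\lambda_n\equiv\lambda$. Suppose that $C=X$ and $p\ne2$, or that $C$ is any convex set and $p$ is not an even integer. There is $\Lambda=\Lambda(p,d,\lambda)$ such that, whenever $\operatorname{Fix}(T)\ne\emptyset$,*

$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le2\Lambda\operatorname{dist}(x_0,\operatorname{Fix}(T)),\qquad r_n\le\frac{2\Lambda\operatorname{dist}(x_0,\operatorname{Fix}(T))}{\lambda n}.$$

*Moreover, $nr_n\to0$. For $p=2$ and $d\ge2$, no constant makes either displayed estimate valid for all $T$.*

*Proof* For $p\in\{1,\infty\}$, use Theorem 3.1. Let $1<p<\infty$. A two-dimensional 1-complemented subspace of $\ell_p^d$ is isometric to $\ell_p^2$ ([24], Theorem 2.a.4), which is Euclidean only for $p=2$.

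Any Euclidean plane in $\ell_p^d$ gives an identity $\sum_i|a_is+b_it|^p=(s^2+t^2)^{p/2}$. If $p$ is not an even integer, this is impossible: the left side is not infinitely differentiable at the nonzero points where one of the nonzero linear forms vanishes.

Theorem 3.2 now gives the estimates and their failure for $p=2$. Finally, $r_n$ is nonincreasing and summable, so $nr_n\to0$. □

We return to problem (1). Let $K:H_1\to H_1$ and $A\ne0$. The following is the method of [4] with equal parameters at the two levels. Our $\lambda_n$ corresponds to $1-\lambda_n$ there, and $|A|$ is the Hilbert space operator norm.

**Algorithm 3.2** INITIALIZATION: Fix $\gamma\in(0,2/|A|^2)$, $\{\alpha_n\},\{\lambda_n\}\subset(0,1)$ and $x_0\in H_1$.

ITERATIVE STEP: Put

$$z_n=x_n-\gamma A^*(I-S(I-\alpha_nh))Ax_n,\qquad y_n=T(I-\alpha_nf)z_n,\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nKy_n.$$

LAST STEP: Increase $n$ by one and repeat.

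Write $T_n=KT(I-\alpha_nf)\big(I-\gamma A^*(I-S(I-\alpha_nh))A\big)$, so that $Ky_n=T_nx_n$.

**Theorem 3.3** *Let $H_1,H_2$ be finite-dimensional. Let $T,S$ be Lipschitz cutters, let $K$ be Lipschitz and quasi-nonexpansive, and let $f,h$ be inverse strongly monotone. Suppose that $\operatorname{Fix}(K)\cap\Omega\ne\emptyset$ and that:*

- (i) *all $T_n$ are nonexpansive for one polyhedral norm $\|\cdot\|$ on $H_1$;*
- (ii) *$\alpha_n=(n+2)^{-\theta}$ with $0<\theta<1$, and $0<a\le\lambda_n\le b<1$;*
- (iii) *$\{x_n\}$ is bounded, as is automatic when $K$ has bounded range.*

*Then Algorithm 3.2 satisfies*

$$\|x_{n+1}-x_n\|=O(n^{-(1+\theta)/2})=o(\alpha_n),\qquad\operatorname{dist}(x_n,\operatorname{Fix}(K)\cap\Omega)\to0.$$

*Proof* All the data are Lipschitz. By (iii), there is therefore $M$ with $\|T_mx_k-T_kx_k\|\le M(\alpha_k-\alpha_m)$ for $k\le m$. For $n-L\le k\le n$, put

$$e_k=M(\alpha_k-\alpha_n),\qquad\xi_k=\sum_{n-L\le j<k}\lambda_je_j.$$

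By (i), the pairs $(x_k,\xi_k)$ and $(T_kx_k,\xi_k+e_k)$ satisfy the hypotheses of Lemma 3.2 with $\rho(x,\xi)=\|x\|+\xi$. If $D$ is the diameter of the orbit, we obtain

$$a(1-b)\|T_nx_n-x_n\|\le2N\big(D/L+M(\alpha_{n-L}-\alpha_n)\big).$$

Taking $L=\lceil n^{(1+\theta)/2}\rceil$ for large $n$ gives $\|Ky_n-x_n\|=O(n^{-(1+\theta)/2})$. This proves the first assertion.

Fix $x^*\in\operatorname{Fix}(K)\cap\Omega$. Put $u_n=Ax_n$, $d_n=(I-S)(u_n-\alpha_nh(u_n))$ and $g_n=z_n-\alpha_nf(z_n)$. Then $z_n=x_n-\gamma A^*(d_n+\alpha_nh(u_n))$. Since $S$ is a cutter,

$$\langle d_n,u_n-Ax^*\rangle\ge|d_n|^2+\alpha_n\langle d_n,h(u_n)\rangle.$$

Expand the square and apply Young's inequality to the terms of order $\alpha_n|d_n|$. With $c=\gamma(2-\gamma|A|^2)/2>0$, this gives

$$|z_n-x^*|^2\le|x_n-x^*|^2-c|d_n|^2-2\gamma\alpha_n\langle h(u_n),u_n-Ax^*\rangle+O(\alpha_n^2).$$

The assumptions on $T$ and $K$ give

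$$|Ky_n-x^*|^2\le|z_n-x^*|^2-|g_n-y_n|^2-2\alpha_n\langle f(z_n),z_n-x^*\rangle+O(\alpha_n^2).$$

Adding these and using $|Ky_n-x_n|=o(\alpha_n)$, we find

$$c|d_n|^2+|g_n-y_n|^2+2\alpha_n\big(\langle f(z_n),z_n-x^*\rangle+\gamma\langle h(u_n),u_n-Ax^*\rangle\big)\le o(\alpha_n).\tag{18}$$

Thus $d_n\to0$ and $g_n-y_n\to0$. If $x_n\to\bar x$ along a subsequence, then $z_n$, $g_n$, $y_n$ and $Ky_n$ have the same limit. By continuity, $T\bar x=K\bar x=\bar x$ and $SA\bar x=A\bar x$. Dividing (18) by $\alpha_n$ gives

$$\langle f(\bar x),\bar x-x^*\rangle+\gamma\langle h(A\bar x),A\bar x-Ax^*\rangle\le0.$$

By (1), both $\langle f(x^*),\bar x-x^*\rangle$ and $\langle h(Ax^*),A\bar x-Ax^*\rangle$ are nonnegative. Inverse strong monotonicity forces both to vanish, and also gives $f(\bar x)=f(x^*)$ and $h(A\bar x)=h(Ax^*)$. Hence $\bar x$ satisfies (1). Every cluster point of the bounded sequence $\{x_n\}$ therefore lies in $\operatorname{Fix}(K)\cap\Omega$. □

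**Remark 3.1** The linear operators in Example 3.1 of [4], taken on all of $\mathbb R^2$, satisfy the assumptions of Theorem 3.3 for the $\ell_1$ norm when $0<\gamma\le4$. The orbit is bounded because $T_n0=0$.

We close with two lower bounds. The first shows that the dependence on $N$ in Theorem 3.1(a) has the right order.

**Example 3.1** Let $X=\ell_\infty^d$ with $d\ge3$, and fix $n$ with $t_n\ge1$. Put

$$m=\min\{d,\lfloor\sqrt{32t_n}\rfloor\},\qquad\omega=e^{2\pi i/m},\qquad\delta=|1-\omega|\in[4/m,2\pi/m],\qquad\eta=\frac1{2\delta^2t_n}\le1.$$

Let $z=(1,\omega,\dots,\omega^{m-1},0,\dots,0)$. Let $R$ be the cyclic shift of the first $m$ coordinates for which $Rz=\omega z$. Take $T=(1-\eta)I+\eta R$ and $x_0=\operatorname{Re}z$, so that $\operatorname{dist}(x_0,\operatorname{Fix}(T))\le1$.

By (4), $x_n=\operatorname{Re}(\zeta z)$ with $|\zeta|^2\ge1-\eta\delta^2t_n=1/2$. For any $w\in\mathbb C$, the first $m$ coordinates of $\operatorname{Re}(wz)$ have mean square $|w|^2/2$. Hence

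$$r_n\ge\frac{\eta\delta}2\ge\frac m{8\pi t_n}\ge\frac1{8\pi}\min\Big\{\frac d{t_n},\frac1{\sqrt{t_n}}\Big\}.$$

Conversely, suppose that $\operatorname{dist}(x_0,\operatorname{Fix}(T))\le1$. Theorem 3.1(a), together with Lemma 2.1 applied to the part of $C$ in a ball about a fixed point, gives

$$r_n\le\min\Big\{\frac{8d}{\sigma_n},\frac2{\sqrt{\pi\sigma_n}}\Big\}.$$

Thus, for steps $\lambda_k\le b<1$, the worst residual has order $\min\{d/t_n,t_n^{-1/2}\}$, with constants depending only on $b$.

The second example shows that the length constant, unlike the residual constant, must grow exponentially in $\ell_\infty^d$.

**Example 3.2** Let $C=[0,1]^d\subset\ell_\infty^d$, $M=2^d-1$ and $\sum\lambda_n=\infty$. Consider the reflected Gray code $a_0,\dots,a_M$. Here $a_0=0$, and $a_k$ is obtained from $a_{k-1}$ by flipping coordinate $i(k)$, where $2^{i(k)-1}$ is the largest power of two dividing $k$. Between two equal values of $i(\cdot)$ there is always a larger one. Let $\Gamma_k$ be the polygonal path through $a_k,\dots,a_M$. We claim that

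$$\|a_k-y\|\le\|x-y\|\qquad(x\in[a_{k-1},a_k],\ y\in\Gamma_k).\tag{19}$$

Let $y\in[a_{l-1},a_l]$ with $l>k$. If $i(k)$ does not occur among $i(k+1),\dots,i(l)$, then $y$ agrees with $a_k$ in the only coordinate where $x$ can differ from $a_k$, and (19) follows. Otherwise, $j=\max\{i(k+1),\dots,i(l-1)\}$ exceeds $i(k)$ and occurs exactly once among $i(k),\dots,i(l)$. Then $|x_j-y_j|=1$, which again gives (19).

By (19), the mapping that sends $[a_{k-1},a_k]$ to $a_k$ and fixes $\Gamma_k$ is nonexpansive. Extend each of its coordinates to a 1-Lipschitz function with values in $[0,1]$. This gives a nonexpansive $F_k:C\to C$.

Fix $\eta>0$, and put $n_0=0$ and $\varepsilon_1=1/2$. Successively choose $n_k>n_{k-1}$ and $\varepsilon_{k+1}>0$ such that

$$\prod_{n_{k-1}\le n<n_k}(1-\lambda_n\varepsilon_k)\le\eta,\qquad\varepsilon_{k+1}\le\min\Big\{\frac{\varepsilon_k}2,\frac\eta{2n_k}\Big\}.$$

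The mapping $T=I+\sum_{k=1}^M\varepsilon_k(F_k-I)$ is a nonexpansive self-mapping of $C$ and fixes $a_M$. On $[a_{k-1},a_k]$, it differs from $x\mapsto x+\varepsilon_k(a_k-x)$ by at most $\eta/n_k$.

Start at $x_0=a_0$. For $n_{k-1}\le n\le n_k$, compare the orbit with that of the latter mapping started at $a_{k-1}$. Nonexpansiveness gives

$$\|x_{n_k}-a_k\|\le\|x_{n_{k-1}}-a_{k-1}\|+2\eta.$$

The orbit therefore has length at least $M(1-4M\eta)$ and diameter at most one. Since $\eta$ is arbitrary, any constant in (7) for $\ell_\infty^d$ satisfies $\Lambda\ge2^d-1$.

**Remark 3.2** For fixed $b$, our proof gives $\Lambda\le2^{O(d^2)}$ in $\ell_\infty^d$ and $\ell_1^d$. We have not determined its exact growth. The constants in Theorem 3.2 come from a compactness argument and are not explicit. Norms that are neither polyhedral nor uniformly convex of power type are not covered.

## References

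1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301-323 (2012)
3. Ansari, QH, Nimana, N, Petrot, N: Split hierarchical variational inequality problems and related problems. Fixed Point Theory Appl. **2014**, Article ID 208 (2014)
4. Ansari, QH, Rehan, A, Wen, C-F: Split hierarchical variational inequality problems and fixed point problems for nonexpansive mappings. J. Inequal. Appl. **2015** (2015)
5. Mann, WR: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506-510 (1953)
6. Krasnosel'skii, MA: Two remarks on the method of successive approximations. Usp. Mat. Nauk **10**, 123-127 (1955)
7. Ishikawa, S: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Am. Math. Soc. **59**, 65-71 (1976)
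8. Baillon, J-B, Bruck, RE: The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 51-81. Dekker, New York (1996)
9. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757-772 (2014)
10. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163-188 (2018)
11. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
12. Badea, C, Seifert, D: Ritt operators and convergence in the method of alternating projections. J. Approx. Theory **205**, 133-148 (2016)
13. Reich, S, Zalas, R: Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843
14. Böhm, A, Daniilidis, A: Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201
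15. Lemmens, B, Nussbaum, R: Nonlinear Perron-Frobenius Theory. Cambridge University Press, Cambridge (2012)
16. Lyubich, YuI: On the boundary spectrum of contractions in Minkowski spaces. Sib. Math. J. **11**, 271-279 (1970)
17. Lemmens, B, van Gaans, O: Dynamics of non-expansive maps on strictly convex Banach spaces. Isr. J. Math. **171**, 425-442 (2009)
18. Xu, H-K: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
19. Bruck, RE: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Isr. J. Math. **32**, 107-116 (1979)
20. Manselli, P, Pucci, C: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedic. **38**, 211-227 (1991)
21. Daniilidis, A, David, G, Durand-Cartagena, E, Lemenant, A: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211-1239 (2015)
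22. Stepanov, E, Teplitskaya, Y: Self-contracted curves have finite length. J. Lond. Math. Soc. **96**, 455-481 (2017)
23. Daniilidis, A, Deville, R, Durand-Cartagena, E: Metric and geometric relaxations of self-contracted curves. J. Optim. Theory Appl. **182**, 81-109 (2019)
24. Lindenstrauss, J, Tzafriri, L: Classical Banach Spaces I. Springer, Berlin (1977)
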